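\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\def\E{{\sf E}}
\def\Prob{{\sf P}}
\def\Scal{\mathcal{S}}
\def\id{{\rm id}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Stationary Distribution of a Generalized\\ LRU-MRU Cache under Dependent Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $k$RU cache evicts its $k^{\rm th}$ most recently used object, and so
interpolates between Most Recently Used (MRU) and Least Recently Used (LRU)
eviction. Kesidis found its invariant distribution for independent requests.
We give an invariant distribution for every stationary request sequence on a
finite set of objects, and for a two-parameter family of policies containing
$k$RU. It is the product of the law of the LRU stack and a uniform law. It is
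the only invariant if the requests satisfy a finite-energy condition, which
holds for independent renewal sources whose inter-request densities are
positive on a half-line. For irreducible Markov requests with symmetric
support, we determine exactly when the $k$RU invariant is unique, by extending
Wilson's theorem on sliding puzzles. For independent requests, we prove that
the range of the hit probabilities is nondecreasing in $k$, which settles the
MRU-versus-LRU part of a conjecture of Kesidis.
\end{abstract}

\section{Introduction}

A cache stores a few objects out of a large collection, and its eviction policy
decides which one to give up after a miss. The merit of a policy depends on the
popularities of the objects and also on how the requests are correlated in
time. Exact stationary results mostly ignore the correlations: they assume the
Independent Reference Model (IRM), in which requests are i.i.d. See
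\cite{Hasslinger23} for a survey.

Under the IRM, the invariant distribution of Least Recently Used (LRU) eviction
is due to King \cite{King71}, and that of the full recency ordering, or LRU
stack, to Hendricks \cite{Hendricks72}. The law of the stack is also known for
Markov requests \cite{LLS84,DF95}. For independent stationary sources, an
asymptotically exact approximation of the LRU hit probabilities is established
in \cite{JNT17}. LRU is tractable because its contents are determined by the
recent requests.

Kesidis \cite{Kesidis17} obtained the invariant distribution under the IRM of
$k$RU, which evicts the cached object of recency rank $k$. The case $k=1$ is
Most Recently Used (MRU) eviction. He conjectured that, for Zipf popularities,
the hit probabilities have a smaller range under MRU than under LRU. He also
showed by simulation that MRU can outperform LRU under renewal demand. Such
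dependent demand is the reason to use these policies, but his formula does not
apply to it.

The $k$RU policies belong to a two-parameter family introduced by Wood,
Fernandez and Lang \cite{WFL83}, which underlies the EELRU algorithm
\cite{SKW99}. The family has been analyzed in the LRU stack model, where the
stack positions of successive requests are i.i.d. In that model its aggregate
hit rate is a linear interpolation of two LRU hit rates, and it contains an
optimal policy \cite{WFL83,BV13}.

Here we drop the independence assumptions. Theorem~\ref{thm:main} gives an
invariant distribution and the hit probabilities of every policy in this family
under any stationary demand, and proves uniqueness under a finite-energy
condition. We make the $k$RU invariant explicit for renewal and for Markov
demand, and prove the conjectured MRU-LRU comparison for all popularity
distributions. Uniqueness is the delicate point: apart from LRU, two caches that
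start with different admissible contents and see the same requests never merge.
For Markov demand on an undirected graph, Theorem~\ref{thm:markov} gives a
necessary and sufficient condition for uniqueness under $k$RU. For $k=1$ it
follows from Wilson's theorem on graph puzzles \cite{Wilson74}. For $k\ge2$ we
solve a puzzle with a connected set of $k$ holes. One of the obstructions is
familiar from pebble motion \cite{KMS84,WLC23}, and there is an additional
arithmetic one. We end with small examples, a discussion of the hypotheses and
a summary.

\section{Background}

\subsection{Stationary demand and the LRU stack}

The objects form the set $V=\{1,\dots,N\}$ and the cache holds $B<N$ of them.
The requests are a stationary sequence $X=(X_t)_{t\in\mathbb Z}$ in $V$, and
$p_n=\Prob(X_0=n)$. Throughout, we assume that almost surely every object is
requested. By stationarity it is then requested infinitely often in both
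directions of time.

The {\em stack} $\sigma_t$ lists all objects by recency just after request $t$,
so $\sigma_t(1)=X_t$. Let $\mu$ be the law of $\sigma_0$. The {\em depth} of
request $t$ is $d_t=\sigma_{t-1}^{-1}(X_t)$. An LRU cache of size $j$ holds the
first $j$ objects of the stack. Its hit probability for object $n$ and its
aggregate hit rate are therefore
\[
L_n(j)=\Prob(d_0\le j\mid X_0=n),\qquad L(j)=\Prob(d_0\le j).
\]
Under the IRM \cite{King71,Hendricks72},
\begin{equation}\label{king}
\mu(\sigma)=\prod_{i=1}^N\frac{p_{\sigma(i)}}{\sum_{j\ge i}p_{\sigma(j)}}.
\end{equation}

Borrowing a term from percolation theory \cite{NS81}, we say that $X$ has
{\em finite energy} if
\[
\Prob(X_0=n\mid X_t,\ t\ne0)>0\quad\mbox{a.s., for every }n\in V.
\]
No uniform lower bound or mixing condition is required. Examples are the IRM,
Markov-modulated Poisson demand with positive rates, and the renewal demand of
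Section~\ref{sec:renewal}. Any stationary sequence acquires finite energy if
each request is independently replaced, with some probability $\varepsilon>0$,
by a uniformly chosen object.

\subsection{$k$RU eviction under the IRM}

The {\em ranked state} $r=(r(1),\dots,r(B))$ lists the cached objects by
recency. A requested object always takes rank $1$. Upon a miss, $k$RU evicts
$r(k)$, where $1\le k\le B$. The result of \cite{Kesidis17} is that under the
IRM its invariant is\footnote{The first denominator is printed in
\cite{Kesidis17} with the sum running from $2$ to $j$. We have corrected the
indices so that $k=B$ gives King's formula.}
\begin{equation}\label{kesidis}
\pi(r)=\binom{N-k}{B-k}^{-1}
\prod_{j=1}^{k}\frac{p_{r(j)}}{1-\sum_{i<j}p_{r(i)}}
\prod_{j=k+1}^{B}\frac{p_{r(j)}}{\sum_{i=j}^B p_{r(i)}}.
\end{equation}

\subsection{$(k,\ell)$ eviction and stationary regimes}

Let $1\le k\le B\le\ell\le N$ with $k<\ell$. The $(k,\ell)$ policy of
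\cite{WFL83} leaves the contents unchanged upon a hit. Upon a miss it inserts
the requested object and updates the stack. It then evicts the object now in
position $\ell+1$ if there is one and it is cached, and otherwise the object
now in position $k+1$.

The contents are {\em admissible} if they occupy the stack positions
$\{1,\dots,k\}\cup S$, where $S$ belongs to
\[
\Scal=\{S\subset I:|S|=B-k\},\qquad I=\{k+1,\dots,\ell\}.
\]
The policy preserves admissibility, and an initially empty cache is admissible
at the moment it fills. The cases $k=B$ and $\ell=B$ are LRU. The case $\ell=N$
is $k$RU. Note that $k$RU evicts an object only after $k$ others have been
requested more recently, so every stationary $k$RU cache is admissible.

Write $S_t$ for the set $S$ just after request $t$. A {\em stationary regime}
is the law of a stationary process $(X_t,S_t)_{t\in\mathbb Z}$ that obeys the
policy and in which $X$ has the given law. In a regime, $\pi$ denotes the law
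of the ranked state, $h_n$ the probability that a request for $n$ is a hit, and
$H=\sum_np_nh_n$ the aggregate hit rate.

\section{Invariant distribution under stationary demand}

Let $E_r$ be the set of stacks that begin with $r(1),\dots,r(k)$ and contain
$r(k+1),\dots,r(B)$, in this order, within their first $\ell$ positions. Put
\[
\beta=\frac{B-k}{\ell-k}.
\]

\begin{theorem}\label{thm:main}
Consider $(k,\ell)$ eviction under a stationary request sequence $X$ in which
every object is almost surely requested.
\begin{enumerate}
\item[(i)] There is a stationary regime in which $S_0$ is uniform on $\Scal$
and independent of $X$. In this regime,
\begin{align}
\pi(r)&=\binom{\ell-k}{B-k}^{-1}\mu(E_r),\label{invariant}\\
h_n&=(1-\beta)L_n(k)+\beta L_n(\ell).\label{hit}
\end{align}
\item[(ii)] If $X$ has finite energy, this is the only stationary regime.
\item[(iii)] Suppose that $X$ is ergodic and the regime is unique. Start the
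cache empty or with any admissible contents. Then almost surely the long-run
frequency of each state $r$ is \eqref{invariant}, and the long-run fraction of
hits among the requests for $n$ is \eqref{hit}.
\end{enumerate}
\end{theorem}

We call the regime of (i) the {\em product regime}. The proof uses two lemmas.
A request of depth $d$ permutes the stack positions by the cycle $c_d$, which
sends $d$ to $1$ and $i$ to $i+1$ for $i<d$. We define a corresponding
permutation $\gamma_d$ of $I$. For $d\le k$ it is the identity. For $d>k$ put
$e=\min(d,\ell)$, and let $\gamma_d$ send $e$ to $k+1$, send $i$ to $i+1$ for
$k<i<e$, and fix the rest of $I$.

\begin{lemma}\label{lem:perm}
$S_t=\gamma_{d_t}(S_{t-1})$.
\end{lemma}

\begin{proof}
A request of depth $d\le k$ does not affect the positions in $I$. Let $d>k$.
The objects in positions $k<i<e$ move down by one, those in positions
$e<i\le\ell$ stay, and none of them enters or leaves the cache. It remains to
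show that the object moving from position $k$ to $k+1$ stays cached exactly
when $e\in S_{t-1}$. If $d\le\ell$, it stays exactly when the request is a hit,
that is, when $d\in S_{t-1}$. If $d>\ell$, the request is a miss. The object
then stays exactly when the one moving from position $\ell$ to $\ell+1$ is
evicted instead, that is, when $\ell\in S_{t-1}$.
\end{proof}

\begin{lemma}\label{lem:loops}
For every permutation $\gamma$ of $I$ there are depths $j_1,\dots,j_m$ with
$c_{j_m}\cdots c_{j_1}=\id$ and $\gamma_{j_m}\cdots\gamma_{j_1}=\gamma$.
\end{lemma}

\begin{proof}
The products of the pairs $(c_d,\gamma_d)$ form a finite group $K$. Let $s_d$
be the transposition of $d$ and $d+1$. We have $c_d^{-1}c_{d+1}=s_d$. Also
$\gamma_k=\gamma_{k+1}=\id$, and $\gamma_d^{-1}\gamma_{d+1}=s_d$ for
$k<d<\ell$. So $K$ contains $(s_k,\id)$, and $(s_d,s_d)$ for $k<d<\ell$. If
$k<d<\ell$ and $(s_{d-1},\id)\in K$, then $K$ contains
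\[
\big((s_{d-1},\id)(s_d,s_d)\big)^3=(\id,s_d),
\]
and hence also $(s_d,\id)$. By induction, $(\id,s_d)\in K$ for all $k<d<\ell$.
These transpositions generate the permutations of $I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\theta$ be the shift, $(\theta X)_t=X_{t+1}$. By Lemma~\ref{lem:perm},
obeying the policy means $S_t=g_tS_0$ for all $t$, where
\[
g_t=\gamma_{d_t}\cdots\gamma_{d_1}\quad(t\ge0),\qquad
g_t=(\gamma_{d_0}\cdots\gamma_{d_{t+1}})^{-1}\quad(t<0).
\]
Each $g_t$ is a function of $X$ and acts bijectively on $\Scal$.

(i) Take $S_0$ uniform and independent of $X$, and set $S_t=g_tS_0$. Given $X$,
every $S_t$ is uniform. So $(\theta^tX,S_t)$ has the law of $(X,S_0)$, and the
process is stationary. A stack in $E_r$ yields the ranked state $r$ for exactly
one $S\in\Scal$, and any other stack for none. This gives \eqref{invariant}.
Given $X$, request $0$ is a hit with probability $1$ if $d_0\le k$, with
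probability $\beta$ if $k<d_0\le\ell$, and with probability $0$ otherwise. This
gives \eqref{hit}.

(ii) In an arbitrary regime, let the probability vector $q(X)$ be the
conditional law of $S_0$ given $X$. We must show that it is uniform. By
stationarity the conditional law of $S_t$ is $q(\theta^tX)$, so
\begin{equation}\label{cocycle}
q(\theta^tX)=g_t\,q(X)\quad\mbox{a.s.}
\end{equation}

The first step is a form of Hopf's argument from ergodic theory. Given
$\varepsilon>0$, choose $a$ and a function $q_\varepsilon$ of
$X_{-a},\dots,X_a$ with $\E\|q(X)-q_\varepsilon(X)\|_1<\varepsilon$. Since
$g_t$ only permutes coordinates, \eqref{cocycle} gives
\[
\E\|q(X)-g_t^{-1}q_\varepsilon(\theta^tX)\|_1<\varepsilon
\quad\mbox{for all }t.
\]
For $t=-a$, the approximating vector is a function of $X_{\le0}$. For $t=a+1$,
it is a function of $(\sigma_0,X_{>0})$. Letting $\varepsilon\to0$, we obtain
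measurable $\Phi$ and $\Psi$ with $q(X)=\Phi(X_{\le0})=\Psi(\sigma_0,X_{>0})$
a.s. By \eqref{cocycle}, for every $m\ge1$,
\begin{equation}\label{pastfuture}
\Psi(\sigma_m,X_{>m})=\gamma_{d_m}\cdots\gamma_{d_1}\Phi(X_{\le0})
\quad\mbox{a.s.}
\end{equation}

Now let $X'$ be $X$ with one coordinate $X_t$ overwritten by $n$. For any null
set $F$ of sequences,
\[
0=\Prob(X\in F,\,X_t=n)
=\E\big[{\bf 1}\{X'\in F\}\,\Prob(X_t=n\mid X_s,\ s\ne t)\big].
\]
Finite energy gives $\Prob(X'\in F)=0$. Iterating, we find that almost surely
\eqref{pastfuture} remains true when $X_1,\dots,X_m$ is overwritten by any of
the $N^m$ words.

Given $\sigma_0$, every sequence of depths is realized by a word. Fix $\gamma$,
and compare the depths of Lemma~\ref{lem:loops} with $m$ requests of depth $1$.
Both lead to $\sigma_m=\sigma_0$, so the left side of \eqref{pastfuture} is the
same for both. Hence $\gamma\Phi(X_{\le0})=\Phi(X_{\le0})$ a.s. for every
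$\gamma$, and $q(X)$ is uniform.

(iii) The product regime is ergodic. Otherwise we could condition it on a
nontrivial invariant event. The resulting law of $X$ would be stationary and
absolutely continuous with respect to the original ergodic law, hence equal to
it, and we would have a second regime. So Birkhoff's theorem gives the stated
limits for almost every $(X,S_0)$. As $\Scal$ is finite, for almost every $X$
they hold for all $S_0$ at once. Since every $g_t$ is a bijection, a cache that
is admissible at some time follows one of these trajectories from then on.
\end{proof}

For $k$RU we have $L_n(N)=1$, and \eqref{hit} becomes
\begin{equation}\label{hit-kRU}
1-h_n=\frac{N-B}{N-k}\,\big(1-L_n(k)\big).
\end{equation}
Thus, under finite energy, $k$RU has a higher aggregate hit rate than LRU if
and only if $(1-L(k))/(N-k)<(1-L(B))/(N-B)$. Moreover, the best $(k,\ell)$
policy attains the least concave majorant of $L(1),\dots,L(N)$ at $B$. This
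last fact is known in the LRU stack model \cite{WFL83,BV13}, and the same
envelope is targeted in \cite{BS15} by partitioning the cache.

\section{Renewal demand and the IRM}\label{sec:renewal}

Let the objects be requested by independent stationary renewal processes. The
inter-request times of object $n$ have density $f_n$, survival function
$\bar F_n$ and finite mean $1/\lambda_n$. Put
\[
\Lambda=\sum_n\lambda_n,\qquad U_n(a)=\lambda_n\int_a^\infty\bar F_n(x)\,dx.
\]
Let $X$ be the merged sequence seen from a typical request, that is, under the
Palm measure. The sources are mixing, so $X$ is stationary and ergodic
\cite{DVJ08}.

\begin{corollary}\label{cor:renewal}
Suppose that every $f_n$ is positive on a half-line $(D,\infty)$. Then $X$ has
finite energy, so all conclusions of Theorem~\ref{thm:main} hold. The unique
invariant of $k$RU is
\[
\pi(r)=\frac{\lambda_{r(1)}}{\Lambda\binom{N-k}{B-k}}
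\int_{0=a_1<\dots<a_B}\prod_{i=2}^B\lambda_{r(i)}\bar F_{r(i)}(a_i)
\prod_{n\notin r}U_n(a_k)\,da_2\cdots da_B.
\]
Its hit probabilities are given by \eqref{hit-kRU} with
\[
L_n(k)=\int_0^\infty f_n(a)\sum_{i<k}[z^i]
\prod_{m\ne n}\big(U_m(a)+z(1-U_m(a))\big)\,da,
\]
where $[z^i]$ extracts the coefficient of $z^i$.
\end{corollary}

\begin{proof}
Let $t_{-1}<t_0<t_1$ be the times of requests $-1,0,1$, and put $u=t_0-t_{-1}$
and $v=t_1-t_0$. Let $t_{-1}-a_m$ be the last request time of $m$ at or before
$t_{-1}$, and $t_1+b_m$ its first at or after $t_1$. Each of the vectors $a,b$
has exactly one zero coordinate, and we use Lebesgue measure on the $N$ faces
of the orthant for it. On $\{X_0=n\}$, the density of $(a,b,u,v)$ is
\[
\frac{\prod_m\lambda_m}{\Lambda}\,f_n(a_n+u)f_n(v+b_n)
\prod_{m\ne n}f_m(a_m+u+v+b_m).
\]
This is positive whenever $u,v>D$. So, given $X_0=n$, the pair $(a,b)$ has an
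everywhere positive density. The remaining inter-request times are independent
of $(a,b)$, with a law that does not depend on $n$. Together with $(a,b)$ they
determine $(X_t)_{t\ne0}$. The conditional laws of $(X_t)_{t\ne0}$ given
$X_0=n$, $n\in V$, are therefore mutually absolutely continuous. This is finite
energy.

A typical request is for $n$ with probability $\lambda_n/\Lambda$. Given this,
the time since the previous request for $n$ has density $f_n$, the age of each
$m\ne n$ has density $\lambda_m\bar F_m$, and these variables are independent.
The stack orders the objects by age, which gives $\mu(E_r)$. The depth is at
most $k$ when fewer than $k$ other objects were requested since the previous
request for $n$, which gives $L_n(k)$.
\end{proof}

Exponential densities give the IRM. In that case \eqref{hit-kRU} yields the
comparison of MRU and LRU conjectured in \cite{Kesidis17}, for all popularities
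and all intermediate $k$.

\begin{corollary}\label{cor:range}
Under the IRM with $p_1\ge\dots\ge p_N>0$, the $k$RU hit probabilities satisfy
$h_1\ge\dots\ge h_N$, and every partial sum $h_1+\dots+h_m$ is nondecreasing in
$k\in\{1,\dots,B\}$. The range $h_1-h_N$ is strictly increasing in $k$ unless
$p$ is uniform, in which case it is zero.
\end{corollary}

\begin{proof}
Exchange two objects of a stack so that the more popular one comes first. No
denominator in \eqref{king} increases, so $\mu$ does not decrease. It increases
strictly if the two popularities differ.

Under the IRM, $L_n(k)$ is the probability that $n$ is among the first $k$
objects of the stack. Exchanging $n$ and $n+1$ shows that
$L_n(k)\ge L_{n+1}(k)$, so $h_n\ge h_{n+1}$. Exchanging positions $i$ and $i+1$
shows that $w_i=\Prob(\sigma_0(i)\le m)$ is nonincreasing in $i$. It is
strictly decreasing if $m<N$ and $p_1>p_N$, because objects $1$ and $N$ may
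occupy these two positions. By \eqref{hit-kRU},
\[
h_1+\dots+h_m=m-(N-B)\,\frac{w_{k+1}+\dots+w_N}{N-k}.
\]
The average on the right is nonincreasing in $k$, strictly so in the case just
described. Take $m=1$ and $m=N-1$, and use $\sum_nh_n=B$.
\end{proof}

\section{Markov demand}

In this section the policy is $k$RU, and $X$ is a stationary irreducible Markov
chain with transition matrix $M$. The ranked state is then a Markov chain too,
and each of its invariant distributions generates a stationary regime.

\subsection{Closed-form invariant and a criterion for uniqueness}

The time-reversed chain has matrix $\tilde M(x,y)=p_yM(y,x)/p_x$. Started at
$x\notin A$, it first enters the set $A$ at $y$ with probability
\[
\eta(x,y;A)=\sum_{z\notin A}
\big[({\rm Id}-\tilde M_{V\setminus A})^{-1}\big]_{x,z}\,\tilde M(z,y),
\]
where $\tilde M_{V\setminus A}$ is the restriction of $\tilde M$ to
$V\setminus A$.

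\begin{corollary}\label{cor:markov}
Let $A_i=V\setminus\{r(1),\dots,r(i)\}$ for $i<k$, and
$A_i=\{r(i+1),\dots,r(B)\}$ for $i\ge k$. An invariant distribution of $k$RU is
\begin{equation}\label{invariant-markov}
\pi(r)=\binom{N-k}{B-k}^{-1}p_{r(1)}
\prod_{i=1}^{B-1}\eta\big(r(i),r(i+1);A_i\big).
\end{equation}
\end{corollary}

\begin{proof}
As in \cite{DF95}, $\sigma_0$ is the order in which $X_0,X_{-1},\dots$ first
visits the objects. Hence $\sigma_0\in E_r$ exactly when $X_0=r(1)$ and,
successively for $i=1,\dots,B-1$, the reversed chain next enters $A_i$ at
$r(i+1)$. Apply the strong Markov property and \eqref{invariant}.
\end{proof}

Under the IRM, $\eta(x,y;A)=p_y/\sum_{n\in A}p_n$ and we recover
\eqref{kesidis}.

If $M$ has a zero entry, finite energy fails. Assume from now on that $M$ has
{\em symmetric support}: $M(x,y)>0$ if and only if $M(y,x)>0$. This includes
all reversible chains. The {\em access graph} $\Gamma$ \cite{BIRS95} joins
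distinct $x,y\in V$ when $M(x,y)>0$. It is connected. We use the following
terms.

\begin{itemize}
\item A {\em branch vertex} has degree at least $3$. A {\em thread} is a path,
possibly closed, whose ends are branch vertices and whose inner vertices have
degree $2$ in $\Gamma$. Its length is its number of edges.
\item A {\em block} is a maximal $2$-connected subgraph; it has at least three
vertices. Unless $\Gamma$ is a cycle, each block is a union of threads.
\item A {\em $1$-bridge} is a cut vertex. For $k\ge2$, a {\em $k$-bridge} is a
path with $k$ vertices whose edges are cut edges, whose inner vertices have
degree $2$, and whose ends have degree at least $2$.
\item No block is {\em $1$-periodic}. A block is {\em $2$-periodic} if it is
bipartite. For $k\ge3$, it is {\em $k$-periodic} if it has more than $k$
vertices and all its threads have length divisible by $k$.
\end{itemize}

\begin{theorem}\label{thm:markov}
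Let $1\le k<B<N$, and let $M$ be irreducible with symmetric support.
\begin{enumerate}
\item[(i)] If $\Gamma$ is not a cycle, \eqref{invariant-markov} is the only
invariant distribution of $k$RU if and only if $\Gamma$ has no $k$-bridge and
no $k$-periodic block.
\item[(ii)] If $\Gamma$ is a cycle, it is the only one if and only if
$\gcd(N,k)=1$ and $B\in\{k+1,N-1\}$.
\end{enumerate}
The same conditions characterize uniqueness of the stationary regime.
\end{theorem}

The excluded case $k=B$ is LRU, where $|\Scal|=1$ and uniqueness is automatic.
The rest of this section proves the theorem.

\subsection{Reduction to a puzzle}

A vertex set is {\em connected} if it induces a connected subgraph. A
{\em front} is a connected set of $k$ vertices. Given a front $C$, place
distinct tokens on the vertices outside it. A {\em move} replaces $C$ by a
front $C'=C-z+y$, where $z\in C$ and $y\notin C$, and carries the token on $y$
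to $z$. For $k=1$ we require that $y$ and $z$ be adjacent. For $k\ge2$ we
require that the {\em core} $C-z$ be connected. Every move can be undone by a
move.

The last $j$ distinct vertices of a walk always form a connected set. So, along
any walk, the set of the last $k$ distinct vertices changes by moves. It
follows that two fronts $C,C'$ in a connected set $W$ are joined by moves
inside $W$: cover $C$ within $C$, walk in $W$ to $C'$, and cover $C'$ within
$C'$.

The sequences of moves from $C$ back to $C$ induce a permutation group $G_C$ on
$V\setminus C$. A move from $C$ to $C'$ conjugates $G_C$ to $G_{C'}$.

\begin{lemma}\label{lem:puzzle}
If $G_C$ is transitive on the $(B-k)$-subsets of $V\setminus C$, the stationary
regime is unique. Otherwise $k$RU has more than one invariant distribution.
\end{lemma}

\begin{proof}
The Markov chain $(\sigma_t,S_t)$ on ${\rm supp}(\mu)\times\Scal$ has an
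invariant law of full support by Theorem~\ref{thm:main}(i). So all its states
are recurrent. The {\em configuration} of a state is $(C,T)$, where the front
$C$ consists of the first $k$ objects of the stack and $T$ of the other cached
objects. Every front $C$ and every $(B-k)$-subset $T$ of $V\setminus C$ occur.

A request inside $C$ does not change the configuration. A request for
$y\notin C$ performs the move to $C-z+y$, where $z$ had rank $k$. If $y\in T$,
then $T$ becomes $T-y+z$. Otherwise $z$ is evicted and $T$ is unchanged. In
both cases $T$ is carried along with the tokens. Conversely, any move to
$C-z+y$ can be performed from any state with front $C$. This is clear for
$k=1$. For $k\ge2$, walk within $C$ into the core, cover the core without
leaving it, end at a neighbor of $y$, and request $y$.

Two states with the same configuration lead to a common state. From both, walk
within $C$ to a common vertex. Then follow a common walk that covers $C$ within
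$C$ and afterwards covers $V$. The configurations agree throughout, and the
final stacks agree. By recurrence, the two states communicate.

So the communicating classes correspond to the orbits of $G_C$ on
$(B-k)$-subsets. Different classes have disjoint sets of configurations. They
give different invariants of the ranked state, which determines the
configuration. If there is only one class, the product regime is ergodic. Any
regime has density at most $|\Scal|$ with respect to it, and so equals it.
\end{proof}

\subsection{Bridges and periodic blocks}

\begin{proposition}\label{prop:obstruct}
If $\Gamma$ is not a cycle and has a $k$-bridge or a $k$-periodic block, then
$G_C$ is not transitive on $V\setminus C$.
\end{proposition}

\begin{proof}
It suffices to treat one front $C$.

Let $C$ be a $k$-bridge. Then $V\setminus C$ splits into nonempty sets
$V_1,V_2$ such that every path between them contains all of $C$. The two fronts
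of a move have a connected union of size $k+1$, which cannot meet both $V_1$
and $V_2$. Every front other than $C$ meets one of them. So between successive
visits to $C$, all moves take place in $C\cup V_1$ or all in $C\cup V_2$. Thus
$G_C$ preserves $V_1$.

Now let $J$ be a $k$-periodic block. We use two observations. While a token
rests on $y$, the front stays in one component of $\Gamma-y$. Also, two edges
from $y$ into one component of $\Gamma-y$ lie on a common cycle, so both or
neither belong to $J$.

Suppose $k=2$. Color $J$ properly with two colors, and give every other vertex
the color of its nearest vertex in $J$. Then an edge joins different colors
exactly when it belongs to $J$. Label a token on $y$ by the common color of the
neighbors of $y$ in the component of $\Gamma-y$ that contains the front. A
resting token keeps its label. A moving token has the color of the one-vertex
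core as its label, both before and after the move. If $C$ is an edge of $J$,
each of its ends has a further neighbor in $J$, so both labels occur.

Suppose $k\ge3$. Cut the threads of $J$ into segments of length $k$, and let
$A$ be the set of their ends. The two ends of a segment are distinct, since
otherwise the segment would be all of $J$, with only $k$ vertices. Call a token
on $y$ {\em special} if $y\in A$ and the front lies in the component of
$\Gamma-y$ that contains $J-y$. A resting special token stays special.

When a special token moves from $y$, the core contains a neighbor $u_1$ of $y$,
and the edge $yu_1$ belongs to $J$. It begins a segment $y=u_0,u_1,\dots,u_k$.
The inner vertices of the segment have degree $2$, so the core is
$\{u_1,\dots,u_{k-1}\}$ and the front is $\{u_1,\dots,u_k\}$. The token lands
on $u_k\in A$ and the new front lies in $J-u_k$. So the token is still special.
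Finally, for $C=\{u_1,\dots,u_k\}$, the token on $u_0$ is special, and the token
on another neighbor of $u_0$ in $J$ is not.
\end{proof}

\subsection{There are no other obstructions}

\begin{proposition}\label{prop:full}
Let $2\le k\le N-2$. If $\Gamma$ is not a cycle and has no $k$-bridge and no
$k$-periodic block, then $G_C$ is the full symmetric group on $V\setminus C$.
\end{proposition}

We assume these hypotheses throughout the subsection. Given a front $C$, call
$y,z\notin C$, and the tokens on them, {\em equivalent} if $y=z$ or the
transposition $(y\,z)$ lies in $G_C$. This is an equivalence relation. Since
moves conjugate the groups, two tokens are equivalent either at all stages of a
sequence of moves or at none.

Call a connected set $W$ with $|W|>k$ {\em pure} if, for a front $C\subset W$,
all vertices of $W\setminus C$ are equivalent. This does not depend on $C$,
because the fronts in $W$ are joined by moves inside $W$. We must show that $V$
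is pure. Call a set {\em branched} if it contains a vertex together with three
of its neighbors.

\begin{lemma}\label{lem:pure}
\begin{enumerate}
\item[(a)] If two pure sets share a connected set of at least $k+1$ vertices,
their union is pure.
\item[(b)] If a connected $(k-1)$-set $O$ has distinct neighbors $a,b,c$
outside it, then $b$ and $c$ are equivalent for the front $O+a$.
\item[(c)] The vertex set of a tree in $\Gamma$ with $k+2$ vertices and at
least three leaves is pure. Every connected branched set with at most $k+2$
vertices lies in a pure set.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose the front in the shared set. Some token then lies in both sets.

(b) The moves $O+a\to O+b\to O+c\to O+a$ exchange the tokens on $b$ and $c$ and
fix all others.

(c) Delete three leaves and apply (b). A connected branched set has a spanning
tree with a vertex of degree at least $3$. Grow this tree to $k+2$ vertices. It
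then has at least three leaves.
\end{proof}

We next describe motion around a cycle $Z$ of length $m>k$. Number its vertices
consecutively modulo $m$, and start with the front $\{1,\dots,k\}$. Let
$\tau_i$ be the token on vertex $k+1+i$ for $0\le i<m-k$, and read token
indices modulo $m-k$. {\em Advance} $j$, for $j=0,1,\dots$, is the move from
$\{j+1,\dots,j+k\}$ to $\{j+2,\dots,j+k+1\}$. By induction,
\begin{equation}\label{advance}
\mbox{after $j$ advances, $\tau_{j+i}$ is on vertex $j+k+1+i$}
\quad(0\le i<m-k).
\end{equation}
Tokens off $Z$ do not move.

\begin{lemma}\label{lem:cycle}
Every block $J$ with more than $k$ vertices has a cycle that lies in a branched
pure set.
\end{lemma}

\begin{proof}
By hypothesis $J$ is not $k$-periodic. For $k=2$, let $Z$ be a shortest odd
cycle in $J$. For $k\ge3$, fix a thread of $J$ whose length is not divisible by
$k$, and let $Z$ be a shortest cycle containing it. In both cases a chord would
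give a shorter cycle of the same kind, so $Z$ has no chord. As $\Gamma$ is not
a cycle, some $u\in Z$ has a neighbor $u'\notin Z$. The set $Z+u'$ is branched.
If $Z$ has length $m\le k$, apply Lemma~\ref{lem:pure}(c).

Let $m>k$. The core of advance $j$ contains $u$ when
$j\equiv u-2,\dots,u-k\pmod m$. This core then has the three neighbors $j+1$,
$j+k+1$ and $u'$. By Lemma~\ref{lem:pure}(b) and \eqref{advance}, $\tau_j$ is
equivalent to the token on $u'$. Token indices are taken modulo $m-k$, so this
applies to every $\tau_i$ with
\[
i\equiv u-2,\dots,u-k\pmod{\gcd(m,k)}.
\]
If $k\nmid m$, then $\gcd(m,k)\le k-1$ and these are all the tokens on $Z$.

If $k\mid m$, they are the $\tau_i$ with $i\not\equiv u-1\pmod k$. In this case
$k\ge3$, and the chosen thread has ends $u\not\equiv v\pmod k$, both with
neighbors off $Z$. The two resulting families of tokens cover all residues
modulo $k$, and they share a residue because $k\ge3$. In either case $Z+u'$ is
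pure.
\end{proof}

Call $W$ {\em saturated} if it is branched and is maximal among pure sets. A
{\em gate} of $W$ is a vertex of $W$ with a neighbor outside $W$. An {\em ear}
of $W$ is a path of length at least $2$ that joins two distinct gates and has
all its inner vertices outside $W$.

\begin{lemma}\label{lem:saturated}
Let $W$ be saturated.
\begin{enumerate}
\item[(a)] Every gate $w$ begins a path $w=w_0,\dots,w_{k-1}$ in $W$ such that,
in the induced graph $\Gamma[W]$, $w_0$ has degree $1$ and $w_1,\dots,w_{k-2}$
have degree $2$. We call $\{w_0,\dots,w_{k-2}\}$ the {\em leg} of $w$ and
$w_{k-1}$ its {\em root}.
\item[(b)] The two ends of an ear have the same root, and a shortest path
between them in $W$ has $2k-1$ vertices.
\item[(c)] If a block $J$ contains an ear of $W$, no cycle of $J$ lies in $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $y\notin W$ be adjacent to $w$. Suppose that a tree in $\Gamma[W]$ with
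at most $k+1$ vertices contains $w$ and has two leaves other than $w$. Grow it
inside $W$ to $k+1$ vertices, which preserves this property, and add the edge
$wy$. The result is pure by Lemma~\ref{lem:pure}(c). Then $W+y$ is pure by
Lemma~\ref{lem:pure}(a), contrary to maximality. So there is no such tree.

Now build the path inductively. For $j\le k-2$, the vertex $w_j$ has at most
one neighbor in $W\setminus\{w_0,\dots,w_j\}$, since two would give such a tree
with $j+3\le k+1$ vertices. It has at least one, since $W$ is connected,
$|W|>k$, and the earlier vertices have no further neighbors in $W$.

(b) Let $Q$ be a shortest path in $W$ between the ends of the ear. It has no
chord and $W$ is branched, so $Q$ does not cover $W$. Hence some $u\in Q$ has a
neighbor $u'\in W\setminus Q$. By (a), $u$ is not an end of $Q$, so it has
degree at least $3$ in $\Gamma[W]$. By (a) again, $u$ is at distance at least
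$k-1$ from both ends. So $Q$ has at least $2k-1$ vertices, and if equality
holds then $u$ is the root of both ends.

Suppose that $Q$ has at least $2k$ vertices. Together with the ear it forms a
cycle $Z$ of some length $m$. Number $Z$ so that $1,\dots,2k$ lie on $Q$. After
$jm$ advances the front is again $\{1,\dots,k\}\subset W$. By \eqref{advance}
and $m\equiv k\pmod{m-k}$, the vertices $k+1,\dots,2k$ then hold
$\tau_{jk},\dots,\tau_{jk+k-1}$. Since $W$ is pure, these tokens are equivalent
to the token on $u'$, which has not moved. As $j$ varies, every token on $Z$
appears. So $W\cup Z$ is pure, contrary to maximality.

(c) Let $u$ be the root of the ends of the ear. Let $Y$ be the union of the
legs of all gates with root $u$ and of the components of $\Gamma-W$ adjacent to
these gates. By (b), every gate adjacent to such a component has root $u$. By
(a), the only gate in a leg is its first vertex. Hence $u$ is the only vertex
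outside $Y$ with a neighbor in $Y$. The graph $J-u$ is connected and meets $Y$,
so $J\subset Y+u$. A cycle of $J$ lying in $W$ would therefore meet a leg. By
(a), no cycle of $\Gamma[W]$ does.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:full}]
A path with at least $k+2$ vertices has a $k$-bridge. So $\Gamma$ is neither a
path nor a cycle, and it has a branch vertex. By Lemma~\ref{lem:pure}(c) there
is a saturated set $W$. Suppose that $W\ne V$.

If $W$ has no ear, take the path $w_0,\dots,w_{k-1}$ of any gate. Its edges lie
on no cycle of $\Gamma[W]$, and a cycle through one of them that leaves $W$
would contain an ear. So they are cut edges of $\Gamma$. Its inner vertices are
not gates, so they have degree $2$ in $\Gamma$. Its ends have degree at least
$2$, because $w_0$ is a gate and $|W|>k$. This is a $k$-bridge, a
contradiction.

So $W$ has an ear. Together with the path $Q$ of
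Lemma~\ref{lem:saturated}(b), it forms a cycle in a block $J$ with more than
$k$ vertices. By Lemma~\ref{lem:cycle}, some cycle of $J$ lies in a saturated
set $W'$. If $J\not\subset W'$, then by $2$-connectedness a component of $J-W'$
has two distinct neighbors in $J\cap W'$. Then $J$ contains an ear of $W'$,
contrary to Lemma~\ref{lem:saturated}(c). So $J\subset W'$.

The pure sets $W$ and $W'$ now share $Q$, which has $2k-1\ge k+1$ vertices.
Their union is pure and contains the ear. This contradicts the maximality of
$W$. Hence $W=V$, and $G_C$ contains every transposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
Put $m=N-k$ and $j=B-k$, so that $0<j<m$. By Lemma~\ref{lem:puzzle}, we must
decide when $G_C$ is transitive on $j$-subsets.

(i) If $\Gamma$ has a $k$-bridge or a $k$-periodic block, $G_C$ preserves a
proper nonempty subset of $V\setminus C$ by Proposition~\ref{prop:obstruct}.
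The $j$-subsets do not all meet it in the same number of points, so they form
more than one orbit.

Suppose that it has neither. For $k\ge2$, apply Proposition~\ref{prop:full}.
For $k=1$, the graph is $2$-connected and the moves are those of the sliding
puzzle. Wilson's theorem \cite{Wilson74} states that, for a $2$-connected graph
that is not a cycle, $G_C$ contains the alternating group, with one exception.
The exception has seven vertices, and its group is ${\rm PGL}_2(5)$, which is
$3$-transitive on the six tokens. Since $m\ge3$ here, all these groups are
transitive on $j$-subsets for every $j$.

(ii) On a cycle, the only moves are advances and their inverses. By
\eqref{advance}, $G_C$ is generated by a rotation of the $m$ tokens by $k$
places. Its order is $m/\gcd(N,k)\le m\le\binom mj$. Transitivity on
$j$-subsets forces equality throughout, that is, $\gcd(N,k)=1$ and
$j\in\{1,m-1\}$. Conversely, under these conditions $G_C$ consists of all $m$
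rotations, which act transitively on $j$-subsets.
\end{proof}

\section{Examples for small $N,B$}

Table 1 of \cite{Kesidis17} reports aggregate hit rates of $k$RU for $N=12$,
$B=6$ and Zipf exponent $0.75$. Its inter-request times are a constant $D$ plus
an exponential variable. Corollary~\ref{cor:renewal} covers this model for
every $D\ge0$, and
\[
H=\frac{6-k}{12-k}+\frac{6}{12-k}\,L(k).
\]
For $D=0$ and $k=1$ we have $L(1)=\sum_np_n^2\approx0.123$. So $H\approx0.522$,
in agreement with the reported $0.52$. The first term is a lower bound for
every $D$. It equals $5/11$ for $k=1$ and $2/5$ for $k=2$, and the values
reported at $D=2$ are $0.45$ and $0.40$. For LRU this term vanishes, and the
reported value is $0.29$.

When uniqueness fails, the hit rate can depend on the initial contents. Let the
requests be a simple random walk on the complete bipartite graph $K_{2,3}$,
with $k=2$ and $B=3$. The number of cached objects on each side never changes.
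With two on the smaller side $H=2/3$, and with two on the larger side $H=7/12$.
The product regime mixes these cases with weights $1/3$ and $2/3$. This gives
$H=11/18$, as does \eqref{hit} with $L(2)=5/12$.

Uniqueness is not monotone in $k$. An $a\times b$ grid with $a\ge2$ and $b\ge3$
is $2$-connected and bipartite, and it has a thread of length $1$. By
Theorem~\ref{thm:markov}, the invariant is unique for every $k<B$ except $k=2$.

\section{Discussion: the hypotheses for uniqueness}

Finite energy conditions on both the past and the future, and conditioning on
the past alone would not suffice in Theorem~\ref{thm:main}(ii). Let $k<B<\ell$.
Generate each request by giving weight $1+\varepsilon$ to the currently cached
objects and weight $1$ to the others. By Lemma~\ref{lem:loops}, the chain
$(\sigma_t,S_t)$ is irreducible. Its stationary version defines an ergodic
sequence $X$, together with a stationary regime for $X$. Given the past, every
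request probability is within a factor $1+\varepsilon$ of $1/N$. However, a
request with depth in $I$ is a hit with probability greater than $\beta$. So
this regime is not the product regime.

Theorem~\ref{thm:markov} concerns $\ell=N$ and symmetric support. We do not
have a corresponding graph criterion for $\ell<N$ or for general directed
access graphs. We also do not treat rates of convergence, or the comparisons in
\cite{Kesidis17} that involve CLIMB and random eviction.

\section{Summary}

Under $(k,\ell)$ eviction, each request permutes the admissible sets of cached
stack positions. This yields a product invariant and the hit probabilities
\eqref{hit} for every stationary demand, and the invariant is unique under
finite energy. For $k$RU it extends the closed form of \cite{Kesidis17} to
renewal and Markov demand. Under the IRM it shows that the range of the hit
probabilities is nondecreasing from MRU to LRU. For $k<B$ and irreducible Markov
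demand on an undirected access graph other than a cycle, $k$-bridges and
$k$-periodic blocks are exactly the obstructions to uniqueness.

\end{document}
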